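# When Two Corruptions Multiply: Locally Private Mean Estimation and Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\varepsilon$-local differential privacy (LDP), $\varepsilon\le1$, when Huber corruption acts twice: at level $\alpha$ on the raw data and at level $\beta$ on the private messages. For scalar data and equal levels, Zhou and Zhang showed that this is no harder than corruption of the messages alone. We show that for vector data and unequal levels the two corruptions multiply.

Consider mean estimation in $\mathbb R^d$ with bounded directional $k$-th moments, $1<k\le2$, from $n\ge\mathrm{poly}(d/\beta)$ users. With $\tau=\beta/\varepsilon$ and $\gamma=\alpha+\tau$, the minimax error of sequentially interactive protocols at constant confidence is
$$\Theta\Big(\min\Big\{1,\ \gamma+\sqrt{\gamma\tau d/\log n}\Big\}^{1-1/k}\Big).$$
Hence two corruptions that each permit vanishing error with polynomially many users can together force constant error with $\exp(d^{\Omega(1)})$ users. In the same sample-size range, we also find the minimax rates of non-interactive and single-channel protocols for every $k>1$. As applications, we obtain tight large-sample regret ($k\le2$) and offline sub-optimality (uniformly logged actions) for linear bandits on the unit ball, where the first corruption acts on users' preference vectors.

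## 1 Introduction

Consider a recommendation platform whose users have preference vectors in $\mathbb R^d$. The platform wants to learn the mean preference and recommend accordingly, while each device protects its owner through LDP [KLNRS11; DJW18]. Besides heavy tails, two things can go wrong.

**Corrupted data.** Some users are fake or atypical, although their devices run the privacy mechanism correctly. This is Corruption-then-LDP (CTL).

**Corrupted messages.** Some private reports are replaced on their way to the platform. This is LDP-then-Corruption (LTC).

Zhou and Zhang [ZZ24] determined the cost of each for scalar data with a bounded $k$-th moment. In large samples, the error is of order $\alpha^{1-1/k}$ under CTL at level $\alpha$, and of order $(\beta/\varepsilon)^{1-1/k}$ under LTC at level $\beta$. They also introduced the combined setting, C-LDP-C, and proved that at equal levels it has the LTC rate. This suggests that a designer need only plan for the worse of the two attacks. Since bad data may be far more common than forged messages, we ask:

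*If each corruption is harmless alone, are they harmless together?*

**Our contributions.** The answer is no in high dimension. All our matching bounds assume $\varepsilon\le 1$, known corruption levels, and at least polynomially many users in $d/\beta$.

1. For sequentially interactive mean estimation, we prove a lower bound containing the product $\alpha\beta d/\varepsilon$. We match it up to constants for $1<k\le2$. For $k>2$, we match it up to an additive $O(\sqrt{\alpha+\beta/\varepsilon})$.
2. For non-interactive protocols, and for protocols using one common channel as in [ZZ24], we find the minimax rate for every $k>1$. Here the effect is stronger, because lowering $\beta$ below $\alpha\varepsilon$ helps only logarithmically.
3. Our interactive and non-interactive protocols need only one linear measurement per user. They therefore give tight bounds for online ($k\le2$) and offline linear bandits with scalar feedback, in the model of Definition 4.

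**Related Work.** Li et al. [LBY22] study CTL and find that the costs of privacy and contamination separate in their examples. Ng et al. [NBY26] report a similar separation in a federated model.

For corrupted messages, Cheu et al. [CSU21] prove a lower bound of order $\beta\sqrt d/(\varepsilon\sqrt{\log n})$ for non-interactive frequency estimation. Our case $\alpha=0$ is an analogue of their result and uses their idea of a random perturbation. Acharya et al. [ASZ21] remove the logarithm for a stronger adversary, who chooses whom to corrupt after seeing the messages. To our knowledge, no earlier work gives rates in which two distinct corruption levels interact.

Our hard instances use hidden directions and moment matching. These come from the statistical query lower bounds of Diakonikolas et al. [DKS17] and the non-interactive lower bounds of Dagan and Feldman [DF20]. Our upper bounds build on filtering [DKKLMS16], random Fourier features [RR07] and Krivine's rounding [Kri79]. What we add is the sharp joint dependence on $\alpha,\beta,\varepsilon,d$ and $n$, including a filter that runs on corrupted one-bit reports of scalar rewards.

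## 2 Problem Setup

Throughout, $k>1$, $\varepsilon\in(0,1]$, $\alpha\in[0,1/2)$ and $\beta\in(0,1/2)$ are known. Constants $c,C$, and those in $O,\Omega,\Theta$, depend only on $k$. The inlier class is
$$\mathcal P_k^d:=\{P:\ \mathbb E_P|\langle v,X\rangle|^k\le1\text{ for all unit }v\in\mathbb R^d\}.$$
For $d=1$ this is the class of [ZZ24]. The mean $\mu$ of any $P\in\mathcal P_k^d$ has Euclidean norm $\|\mu\|\le1$.

**Definition 1 (Protocols).** A channel $Q$ into a standard Borel space is $\varepsilon$-LDP if $Q(S|x)\le e^\varepsilon Q(S|x')$ for all $S,x,x'$. Each user $i\in[n]$ reports once, through an $\varepsilon$-LDP channel $Q_i$. The protocol is

- *interactive* (int) if $Q_i$ may depend on the learner's random seed and on earlier received messages;
- *non-interactive* (non) if $Q_i$ may depend only on $i$ and the seed;
- *single-channel* (one) if all $Q_i$ equal one fixed channel.

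The *transcript* consists of the seed and the received messages.

**Definition 2 (C-LDP-C with two levels).** The users' data $X_i$ are i.i.d. from $D=(1-\alpha)P+\alpha E$, where $P\in\mathcal P_k^d$ and $E$ is arbitrary. User $i$ sends $Y_i\sim Q_i(\cdot|X_i)$. Independently, with probability $\beta$, an adversary replaces this message. The replacement may depend on $P$, $E$, and the channels, data and messages of users $1,\dots,i$. An *instance* specifies $P$, $E$ and the replacement rule.

**Definition 3 (Minimax error).** For $\bullet\in\{\mathrm{int},\mathrm{non},\mathrm{one}\}$, let $\phi^*_\bullet$ be the infimum of those $\phi$ for which some protocol of that type, with some estimator $\widehat\mu$, satisfies $\mathbb P[\|\widehat\mu-\mu\|>\phi]\le\delta$ on every instance.

**Definition 4 (Linear bandits).** The actions form the unit ball. Action $a_i$ gives user $i$ the reward $\langle a_i,X_i\rangle$, and this number is the only input to the user's channel. Corruption follows Definition 2.

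- *Online:* the learner chooses actions and channels interactively for $T$ rounds. $\mathrm{Reg}^*$ is the minimax value of the clean regret $\mathbb E\sum_{i\le T}(\|\mu\|-\langle a_i,\mu\rangle)$.
- *Offline:* $n$ recorded actions are i.i.d. uniform on the sphere. The learner assigns channels non-interactively and then outputs an action $\widehat a$. $\mathrm{SubOpt}^*$ is the minimax value of $\mathbb E[\|\mu\|-\langle\widehat a,\mu\rangle]$.

We use the notation
$$\tau=\frac\beta\varepsilon,\quad \gamma=\alpha+\tau,\quad \ell=\log\frac{e\gamma}\tau,\quad N=\frac{n\beta^2}{\log(1/\delta)},\quad L=\log N,\quad \omega(x)=\min\{1,x\}^{1-1/k}.$$

## 3 Mean Estimation

Our main result describes the minimax error for all three protocol types.

**Theorem 1 (Mean Estimation).** *Let $\delta\in(0,1/8]$ and $N\ge(2d)^4$. Define*
$$\eta_{\rm int}=\gamma+\sqrt{\frac{\gamma\tau d}{L}},\qquad \eta_{\rm non}=\gamma+\gamma\sqrt{\frac d{\ell(\ell+L)}},\qquad \eta_{\rm one}=\gamma+\frac{\gamma\sqrt d}\ell .$$

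*(i) For $1<k\le2$, $\phi^*_{\rm int}=\Theta(\omega(\eta_{\rm int}))$. For $k>2$, $\ c\,\omega(\eta_{\rm int})\le\phi^*_{\rm int}\le C(\omega(\eta_{\rm int})+\sqrt\gamma)$.*

*(ii) For every $k>1$, $\phi^*_{\rm non}=\Theta(\omega(\eta_{\rm non}))$ and $\phi^*_{\rm one}=\Theta(\omega(\eta_{\rm one}))$.*

*Remark 1.* For $d=1$, all three $\eta$'s are of order $\alpha+\beta/\varepsilon$, in agreement with [ZZ24]. If $\alpha=O(\tau)$, and in particular if $\alpha=\beta$, the rates equal the LTC rates in every dimension. The new effect needs $\alpha\gg\tau$. For every $k>1$, the interactive error is small exactly when both $\gamma$ and $\gamma\tau d/L$ are small.

**Example (harmless alone, fatal together).** Take $k=2$, $\varepsilon=1$, $\delta=1/8$, $\alpha=d^{-1/5}$ and $\beta=d^{-3/5}$, with $d$ large. Theorem 1(i) gives the following.

- With corrupted data only, $d^7$ users achieve error $O(d^{-1/10})$. To see this, run the protocol designed for message corruption at level $\alpha/d$.
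- With corrupted messages only, $d^7$ users achieve error $O(d^{-1/20})$.
- With both, every interactive protocol with at most $\exp(d^{1/5})$ users has error $\Omega(1)$, the same order as the estimator $\widehat\mu=0$.

We begin with the lower bounds, which are proved in Appendix A.

**Proposition 1 (Lower Bounds).** *Under the assumptions of Theorem 1, fix any $k>1$ and any protocol of type $\bullet$. There are two instances with means $\pm\mu$ and transcript laws $\mathbb P_\pm$, and a law $\mathbb P_0$, such that*
$$\|\mu\|\ge c\,\omega(\eta_\bullet),\qquad \mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\tfrac18\log(1/\delta).$$
*Consequently, every event $\mathcal A$ satisfies $\max\{\mathbb P_+(\mathcal A),\mathbb P_-(\mathcal A^c)\}>\delta$.*

Taking $\mathcal A=\{\langle\widehat\mu,\mu\rangle\le0\}$ gives the lower bounds in Theorem 1.

**Key intuition behind the product.** Shift Gaussian inliers by $\theta$ in a hidden direction. A fixed bounded statistic typically moves by at most $\theta/\sqrt d$, and message corruption can conceal a movement of size $\tau$.

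Now place the outliers at distance $\theta/\alpha$ on the opposite side, so that the first moments cancel. What remains is a second-order movement of size $\theta^2/(\alpha d)$. The learner needs this signal to locate the outliers, and it is concealed when $\theta^2\lesssim\alpha\tau d$. Trying many statistics amplifies the signal by only a factor $L$.

We now turn to upper bounds. Let $\mathcal V$ be a $1/2$-net of the unit sphere with $|\mathcal V|\le5^d$. Let $\chi(y)=1-(\sin y/y)^2$, and let $\psi(y)$ be the Taylor polynomial of $\arcsin$ of degree $2\lceil k\rceil-1$, evaluated at $\sin y$. Appendix B specifies the parameters $m,R,\lambda,\vartheta$ and a smooth radial cutoff $W_m$.

**Algorithm 1: A Fourier Filter**

*Procedure: $\varepsilon$-LDP mechanism.* Given a frequency $\xi\in\mathbb R^d$ and a type $f\in\{\cos,\sin\}$, a user holding $x$ returns a sign with mean $\tanh(\varepsilon/2)f(\langle\xi,x\rangle)$.

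*Procedure: Analyzer.* For stages $s=0,\dots,d$:

1. Take $\lfloor n/(d+1)\rfloor$ new users. Give each an independent uniform type and an independent frequency
$$\xi=\sqrt j\,g/R+\textstyle\sum_{i=1}^s\zeta_iv_i/\lambda .$$
Here $j$ is uniform on $\{m,\dots,2m\}$, $g\sim\mathcal N(0,I)$, and each $\zeta_i$ is a sum of two independent uniform variables on $[-1,1]$.
2. Put $w_s(x)=W_m(x)\prod_{i=1}^s\big(1-\chi(\langle v_i,x\rangle/\lambda)\big)$. For all $v\in\mathcal V$, use Lemma 4 to estimate
$$S_s(v)=\mathbb E_D[w_s(X)\chi(\langle v,X\rangle/\lambda)],\qquad U_s(v)=\mathbb E_D[w_s(X)\psi(\langle v,X\rangle/\lambda)].$$
3. If some $v$ has $\widehat S_s(v)>3\vartheta$, set $v_{s+1}=v$ and continue. Otherwise return a minimizer $\widehat\mu$ of $\max_{v\in\mathcal V}|\langle v,\widehat\mu\rangle-\lambda\widehat U_s(v)|$.

If no stage returns, output $0$.

Adding independent terms to a random frequency multiplies its characteristic function. This lets the learner down-weight outliers in many directions, although each user measures only one.

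**Proposition 2 (Upper Bounds).** *Under the assumptions of Theorem 1, each of the following holds on every instance with probability at least $1-\delta$.*

*(i) If $\eta_{\rm int}\le1$, Algorithm 1 has error $O(\omega(\eta_{\rm int})+\gamma^{1-1/\min\{k,2\}})$.*

*(ii) A non-interactive protocol has error $O(\omega(\eta_{\rm non}))$. It uses the same mechanism, with frequencies whose directions are uniform and independent of their lengths.*

*(iii) A single-channel protocol has error $O(\omega(\eta_{\rm one}))$.*

The proof is in Appendix B. When $\eta_\bullet>1$, the estimator $0$ suffices. The analyzers search over $\mathcal V$, and we make no claim of computational efficiency.

## 4 Online Linear Bandits

**Theorem 2 (Online Bandits).** *Let $1<k\le2$ and $T\ge(2d/\beta)^8$. Then*
$$\mathrm{Reg}^*=\Theta\Big(T\cdot\omega\big(\gamma+\sqrt{\gamma\tau d/\log T}\big)\Big).$$
*The lower bound holds for every $k>1$.*

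The upper bound explores with Algorithm 1 and then commits to one action. See Appendix C.

**Comparisons to related work.** For linear bandits with sub-Gaussian noise and a single corruption level $\beta$, Charisopoulos et al. [CEM23] obtain a linear regret term $\widetilde O(T\max\{\sqrt{\beta d},\beta d\}/\varepsilon)$. A trade-off between $\sqrt d$ and the logarithm of the sample size also occurs in misspecified linear bandits [LSW20].

Those models differ from ours. Our upper bound uses the fact that each user's reward, including an outlier's, is linear in the action. Our lower bound remains valid if the first corruption can depend arbitrarily on the action.

## 5 Offline Linear Bandits

**Theorem 3 (Offline Bandits).** *Let $k>1$ and $n\ge(2d/\beta)^8$. Then*
$$\mathrm{SubOpt}^*=\Theta\Big(\omega\big(\gamma+\gamma\sqrt{d/(\ell\log n)}\big)\Big).$$
*The lower bound holds for every behavior policy fixed independently of the instance.*

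The proof is in Appendix C. Inside $\omega$, the dimension-dependent term exceeds its online counterpart by a factor $\sqrt{\gamma/(\tau\ell)}$. Thus reducing message corruption pays off polynomially online, but only logarithmically offline.

## 6 Conclusion

For vector data with unequal corruption levels, C-LDP-C cannot be reduced to the worse of CTL and LTC. Data corruption cancels the strongest signal, and message corruption hides what remains. We leave open the exact interactive rate for $k>2$ when $\sqrt\gamma$ dominates $\omega(\eta_{\rm int})$, and the range $N<(2d)^4$.

## A Proof of Proposition 1

We write $QD$ for the message law when the input has law $D$, $\delta_x$ for a point mass, and $\|\sigma\|$ for the total mass of $|\sigma|$.

### A.1 Three lemmas

**Lemma 1** ([CGR18], proof of Theorem 5.1). *If $\mathrm{TV}(R_1,R_2)\le b/(1-b)$, there are laws $J_1,J_2$ with $(1-b)R_1+bJ_1=(1-b)R_2+bJ_2$.*

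Let $Q$ be $\varepsilon$-LDP and $Q_0=Q(\cdot|0)$. Take a jointly measurable density $q(z|x)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $Q_0$. Then $f_z=(q(z|\cdot)-1)/(2\varepsilon)$ satisfies $|f_z|\le1$. For input laws $D,D'$, put $\Delta(z)=\int f_z\,d(D-D')$. The density of $QD-QD'$ is $2\varepsilon\Delta$, so
$$\mathrm{TV}(QD,QD')=\varepsilon\int|\Delta|\,dQ_0.\tag{1}$$

**Lemma 2.** *There is a law $J$ such that, for all $p\ge2$,*
$$\mathrm{KL}\big(QD'\,\|\,(1-\beta)QD+\beta J\big)\le50\beta^2\int(6|\Delta|/\tau)^p\,dQ_0 .$$

*Proof.* Take densities and expectations with respect to $QD'$. Let $1+h\ge e^{-\varepsilon}$ be the density of $QD$, and set
$$a=(\beta-(1-\beta)h)_+,\qquad b=((1-\beta)h-\beta)_+,\qquad s=(|h|-\beta)_+ .$$
Since $\mathbb Eh=0$, we have $\mathbb Ea=\beta+\mathbb Eb$. Give $J$ the density $a/\mathbb Ea$. The corrupted law then has density
$$r=1+b-a\,\mathbb Eb/\mathbb Ea,\qquad r\ge(1-\beta)e^{-\varepsilon}\ge1/(2e).$$
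We have $b\le s$, $a\le2\beta+s$, $ab=0$ and $\mathbb Eb/\mathbb Ea\le\min\{1,\mathbb Es/\beta\}$. Hence $|r-1|\le s+2\mathbb Es$, and
$$\mathbb E[-\log r]\le\mathbb E[(r-1)^2/r]\le18e\,\mathbb Es^2\le50\beta^2\,\mathbb E(|h|/\beta)^p .$$
Finally, $dQD'/dQ_0\ge1/e$ gives $\mathbb E|h|^p\le\int(2e\varepsilon|\Delta|)^pdQ_0$. ∎

For $M>0$, $w\in\mathbb R^d$ and a measure $\sigma$ on $[-\frac12,\frac12]$ of mass at most one, define the law
$$H_w[\sigma]=(1-\|\sigma\|)\delta_0+\int\mathcal N\big(Mtw,\,M^2(1-t^2)I\big)\,d\sigma(t).$$
It is affine in $\sigma$. For two families of laws indexed by $w$, define
$$\mathrm{disc}_p(D,D')=\sup_{|f|\le1}\Big(\mathbb E_{w\sim\mathcal N(0,I)}\Big|\int f\,d(D-D')\Big|^p\Big)^{1/p},$$
where $f$ does not depend on $w$.

**Lemma 3.** *Let $p\ge2$. If $\sigma,\sigma'$ are supported on $|t|\le1/(2\sqrt p)$ and have equal moments of orders $0,\dots,m$, then*
$$\mathrm{disc}_p(H_w[\sigma],H_w[\sigma'])\le2\int(\sqrt p\,|t|)^{m+1}\,d|\sigma-\sigma'|(t).$$

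*Proof.* Let $f_j$ be the degree-$j$ Hermite component of $x\mapsto f(Mx)$. By Mehler's formula, the integral of $f$ against the Gaussian indexed by $t$ is $\sum_jt^jf_j(w)$. Gaussian hypercontractivity [Nel73] gives $\|f_j\|_p\le(p-1)^{j/2}\|f_j\|_2\le p^{j/2}$. The atoms at $0$ and the terms $j\le m$ cancel. The remaining terms are bounded by a geometric series of ratio at most $1/2$. ∎

### A.2 The dimension-free term

Let $P_\pm=(1-\theta)\delta_0+\theta\delta_{\pm\theta^{-1/k}e_1}\in\mathcal P_k^d$. These have means $\pm\theta^{1-1/k}e_1$.

- If $\alpha\ge\tau$, take $\theta=\alpha$. By Lemma 1, the two corrupted data laws can be made equal.
- If $\alpha<\tau$, take $\theta=\min\{1,\tau/2\}$ and $E_\pm=P_\pm$. By (1), $\mathrm{TV}(QP_+,QP_-)\le\beta$ for every channel. Apply Lemma 1 to each $Q_i$.

In both cases the transcript laws coincide and $\|\mu\|\ge c\,\omega(\gamma)$. This proves the first claim whenever $\eta_\bullet=O(\gamma)$, and in particular for $d<8$. From now on $d\ge8$, and it suffices to obtain the second term of $\eta_\bullet$.

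### A.3 Three constructions

Put $u=1/(2\sqrt d)$. For $\theta\in(0,1]$, let
$$M=\theta^{-1/k}/(1+\sqrt k),\qquad P_\pm=H_w[\theta\delta_{\pm u}].$$
Call $w$ *typical* if $\sqrt d/2\le\|w\|\le2\sqrt d$. By Chebyshev's inequality, a standard Gaussian $w$ is typical with probability at least $1/2$.

A standard normal variable has $L^k$ norm at most $\sqrt k$. So for typical $w$, we have $P_\pm\in\mathcal P_k^d$, and the means $\pm\theta Muw$ have norm at least $c\,\theta^{1-1/k}$. Write $D_\pm=(1-\alpha)P_\pm+\alpha E_\pm$, and fix $p\ge2$.

**(a) No outliers.** Suppose $p\le d$. Let $\theta=\min\{1,\tau\sqrt{d/p}/17\}$, $E_\pm=P_\pm$ and $D_0=H_w[\theta\delta_0]$. Lemma 3 with $m=0$ gives
$$\mathrm{disc}_p(D_\pm,D_0)\le2\theta u\sqrt p\le\tau/17.\tag{2}$$

**(b) Cancelling the first moment.** Let $\theta=\min\{1,\sqrt{\alpha\tau d/(17p)}\}$, and suppose $\theta\ge\alpha\ge\tau$. Set
$$r=(1-\alpha)\theta u/\alpha,\qquad E_\pm=H_w[\delta_{\mp r}],\qquad D_0=H_w[((1-\alpha)\theta+\alpha)\delta_0].$$
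The assumptions imply $p\le d$ and $pr^2\le\tau/(68\alpha)$, so the support condition of Lemma 3 holds. The mixing measures of $D_\pm$ have first moment zero. Taking $m=1$ gives
$$\mathrm{disc}_p(D_\pm,D_0)\le2pu^2\Big(\theta+\frac{\theta^2}\alpha\Big)\le\frac{p\theta^2}{\alpha d}\le\frac\tau{17}.\tag{3}$$

**(c) Matching many moments.** Suppose $\alpha\ge\tau$ and $4p\le d$. Set
$$m=\lceil6\ell\rceil,\qquad r=\frac1{2\sqrt p}\ge2u,\qquad\theta=\min\Big\{1,\frac{\alpha r}{2um}\Big\}=\min\Big\{1,\frac{\alpha\sqrt{d/p}}{2m}\Big\}.$$
For a polynomial $F$ of degree at most $m$, Bernstein's inequality states that $|F'(t)|\le m(r^2-t^2)^{-1/2}\max_{[-r,r]}|F|$. Hence
$$|F(u)-F(-u)|\le(3um/r)\max_{[-r,r]}|F|.$$
By the Hahn–Banach and Riesz theorems, some signed measure $\nu=\nu_+-\nu_-$ on $[-r,r]$ has $\|\nu\|\le3um/r$ and the same moments as $\delta_u-\delta_{-u}$ up to order $m$. Its two Jordan parts have equal mass, so
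$$E_\pm=H_w[(1-\alpha)\theta\nu_\mp/\alpha]$$
are well defined. The mixing measures of $D_+$ and $D_-$ differ by $(1-\alpha)\theta(\delta_u-\delta_{-u}-\nu)$. Lemma 3 and $\alpha/\tau\le e^{\ell-1}$ give
$$\mathrm{disc}_p(D_+,D_-)\le2^{-m}\,\frac{5\theta um}r\le\frac52\alpha2^{-m}\le\frac{e^{-\ell}\tau}6.\tag{4}$$

If the side condition $p\le d$, $\theta\ge\alpha$ or $4p\le d$ fails, the corresponding $\theta$ is at most $\gamma$. Section A.2 then already gives the required bound.

### A.4 Bounding the divergence

**Interactive protocols.** Take $p=L+8$. Use (a) if $\alpha<\tau$, and (b) otherwise. In both cases $\theta\ge c\min\{1,\sqrt{\gamma\tau d/L}\}$.

Let $\mathbb P_0$ be the transcript law for data from $D_0$ with no message corruption. Neither $D_0$ nor $\mathbb P_0$ depends on $w$. In instance $\pm$, the adversary applies Lemma 2 to $(Q_i,D_\pm,D_0)$.

The chain rule writes $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)$ as a sum of one-step divergences averaged under $\mathbb P_0$. Under that law the channels are independent of $w$. So Lemma 2, Fubini's theorem and (2) or (3) give
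$$\mathbb E_w\sum_\pm\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le100n\beta^2(6/17)^p\le100e^{-8}\log(1/\delta)\le\tfrac1{16}\log(1/\delta).$$
Some typical $w$ therefore makes this sum at most $\frac18\log(1/\delta)$.

**Non-interactive protocols.** If $\alpha<\tau$, then $\eta_{\rm non}=\Theta(\eta_{\rm int})$ and the previous case applies. Otherwise use (c) with $p=2+(L+8)/\ell$, so that
$$\theta\ge c\min\Big\{1,\gamma\sqrt{d/(\ell(\ell+L))}\Big\}.$$
Leave the messages of instance $-$ unchanged, and let $\mathbb P_0=\mathbb P_-$. In instance $+$, apply Lemma 2 to $(Q_i,D_+,D_-)$. The channels depend only on the seed, so they are again independent of $w$. By (4),
$$\mathbb E_w\mathrm{KL}(\mathbb P_0\|\mathbb P_+)\le50n\beta^2e^{-\ell p}\le\tfrac1{16}\log(1/\delta),$$
and we choose a typical $w$ as before.

**Single-channel protocols.** Take $p=2$. Use (a) if $\alpha<\tau$, and (c) otherwise. Then $\theta\ge c\min\{1,\gamma\sqrt d/\ell\}$. By (1), together with (2) or (4), $\mathbb E_w\mathrm{TV}(QD_+,QD_-)\le\beta/6$. For some typical $w$ this distance is at most $\beta/3$, and Lemma 1 makes the transcript laws equal.

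**The consequence for events.** If $\mathbb P_0(\mathcal B)\ge1/2$, data processing gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\ge\tfrac12\log(1/\mathbb P_\pm(\mathcal B))-\log2 .$$
Thus $\mathbb P_\pm(\mathcal B)\ge\delta^{1/4}/4>\delta$. Apply this to whichever of $\mathcal A,\mathcal A^c$ has $\mathbb P_0$-probability at least $1/2$. ∎

## B Proof of Proposition 2

### B.1 Common ingredients

Let $\eta$ be the relevant $\eta_\bullet$. We may assume $\eta\le1$, so that $\gamma\le1$. Set $M=\eta^{-1/k}$ and $R=M\sqrt d$.

It suffices to estimate $\langle v,\mu\rangle$ for all $v\in\mathcal V$. If every error is at most $e_0$, the fit in step 3 of Algorithm 1 has $\|\widehat\mu-\mu\|\le4e_0$.

**Moments.** For every positive semidefinite $\Sigma$ of trace one,
$$\mathbb E_P(X^\top\Sigma X)^{k/2}\le2.\tag{5}$$
Indeed, let $G\sim\mathcal N(0,\Sigma)$ and $g_1\sim\mathcal N(0,1)$. The left side equals $\mathbb E|\langle G,X\rangle|^k/\mathbb E|g_1|^k\le\mathbb E\|G\|^k/\mathbb E|g_1|^k$. By Jensen's inequality, this ratio is at most $\pi/2$ for $k\le2$ and at most $1$ for $k\ge2$. In particular, $\mathbb E_P\|X\|^k\le2d^{k/2}$.

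**The functions $\psi$ and $\chi$.** We have $|\psi(y)|\le\frac\pi2|\sin y|$ and $|\psi(y)-y|\le C|y|^k$. Also $c\min\{1,y^2\}\le\chi(y)\le\min\{1,y^2\}$, and so $\psi^2\le C\chi$.

The function $\psi$ is an odd trigonometric polynomial, and $1-\chi$ is the characteristic function of $\zeta_i$. Hence $\psi$ and $\chi$ have the respective forms $\int\sin(ay)\,d\rho(a)$ and $\int\cos(ay)\,d\rho(a)$. In each case the signed measure $\rho$ is supported on $[-A,A]$ and has $\|\rho\|\le A$, for a constant $A=A(k)$.

**Bias.** Let $\lambda\ge M$, and let $w:\mathbb R^d\to[0,1]$ satisfy $\mathbb E_P(1-w)=O(\eta)$. By Hölder's inequality,
$$\big|\mathbb E_P[w\,\lambda\psi(\langle v,X\rangle/\lambda)]-\langle v,\mu\rangle\big|\le C\lambda^{1-k}+(\mathbb E_P(1-w))^{1-1/k}\le C\eta^{1-1/k}.\tag{6}$$

**The cutoff.** For an integer $m\ge k$, define
$$W_m(x)=\mathbb P\big[\mathrm{Bin}(2m,e^{-\|x\|^2/(2R^2)})\ge m\big]=\sum_{j=m}^{2m}b_je^{-j\|x\|^2/(2R^2)}.$$
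Expanding the binomial probabilities gives $\sum_j|b_j|\le\sum_i\binom{2m}i2^{2m-i}\le9^m$. A union bound over sets of $m+1$ failures gives
$$1-W_m(x)\le\min\{1,2\|x\|^2/R^2\}^{m+1}\le(2\|x\|^2/R^2)^{k/2}.$$
Therefore $\mathbb E_P(1-W_m)\le C\eta$.

The mechanism of Algorithm 1 is $\varepsilon$-LDP, because both output probabilities lie in $[1/(1+e^\varepsilon),e^\varepsilon/(1+e^\varepsilon)]$. Write $c_\varepsilon=\tanh(\varepsilon/2)\ge\varepsilon/3$.

**Lemma 4.** *Let $t>0$ and $\lambda=R/(t\sqrt m)$. Query $n'$ users independently with uniform types and frequencies $\xi=\sqrt j\,g/R+\xi'$. Here $j,g$ are as in Algorithm 1, and $\xi'$ is an independent symmetric vector with characteristic function $\varphi$. For any $F\in\{\psi,\chi\}$, unit $v$ and $\delta'\in(0,1/2)$, the received messages give an estimate of $\mathbb E_D[W_m(X)\varphi(X)F(\langle v,X\rangle/\lambda)]$ whose error, with probability at least $1-\delta'$, is at most*
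$$C\,10^m\,\tau\Big(1+e^{A^2t^2/2}\sqrt{\log(1/\delta')/(n'\beta^2)}\Big).$$

*Proof.* Put $t_j=t\sqrt{m/j}\le t$ and $\Lambda_a=\exp(at_j\langle g,v\rangle-a^2t_j^2/2)$. Weighting by $\Lambda_a$ shifts the mean of $g$ to $at_jv$. So
$$\mathbb E[\Lambda_ae^{\mathrm i\langle\xi,x\rangle}\mid j]=e^{-j\|x\|^2/(2R^2)}\,\varphi(x)\,e^{\mathrm ia\langle v,x\rangle/\lambda}.$$
Let $\rho$ represent $F$. Give each query the weight
$$h=2(m+1)\,b_j\,\mathbb 1\{\text{its type is that of }F\}\int\Lambda_a\,d\rho(a).$$
For an honest message $Y$, the variable $hY/c_\varepsilon$ has exactly the desired mean. Moreover,
$$\|h\|_1\le A9^m,\qquad\|h\|_2\le\sqrt{2(m+1)}\,A9^me^{A^2t^2/2}.$$

Let $B=\lceil4\log(1/\delta')\rceil$. If $n'<B$, the estimate $0$ meets the bound, since the target is at most $\|h\|_2$ in absolute value. Otherwise form $B$ blocks of size $n''=\lfloor n'/B\rfloor$. Return the median of the block averages of $hZ/c_\varepsilon$, where $Z\in\{\pm1\}$ is the received message.

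In each block, each of the following holds with probability at least $15/16$.

- The honest average is within $4\|h\|_2/(c_\varepsilon\sqrt{n''})$ of the target, by Chebyshev's inequality.
- The average of $|h|\,\mathbb 1\{\text{replaced}\}$ is at most $16\beta\|h\|_1$, by Markov's inequality. Replacements then move the block average by at most $32\beta\|h\|_1/c_\varepsilon$.

These events do not involve the replacement values, and they are independent across blocks. By Hoeffding's inequality, both hold in a strict majority of blocks with probability at least $1-\delta'$. ∎

### B.2 The interactive protocol

The next lemma supplies a variance bound when $k<2$. Trimming arguments of this kind appear in [CTBJ22]; we include a proof. Let $\kappa=\min\{k,2\}$.

**Lemma 5.** *There is $b:\mathbb R^d\to[0,1]$ with $\mathbb E_P(1-b)\le\gamma$ and $\mathbb E_P[b\,\langle v,X\rangle^2]\le9\gamma^{1-2/\kappa}$ for all unit $v$.*

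*Proof.* For $k\ge2$, take $b=1$. For $k<2$, consider the convex set of $b:\mathbb R^d\to[0,1]$ with $\mathbb E_P(1-b)\le\gamma$ and $\mathbb E_Pb\|X\|^2<\infty$.

Given $\Sigma\succeq0$ of trace one, let $V=(X^\top(\Sigma+I/d)X/2)^{1/2}$ and $b=\mathbb 1\{V\le(2/\gamma)^{1/k}\}$. By (5), this $b$ belongs to the set, and
$$\mathbb E_P[b\,X^\top\Sigma X]\le2\mathbb E_P[bV^2]\le4(2/\gamma)^{(2-k)/k}\le8\gamma^{1-2/k}.$$
The left side is bilinear in $(b,\Sigma)$, and the matrices $\Sigma$ form a compact convex set. The minimax theorem gives the claim. ∎

**Parameters.** Take $m=\lceil k\rceil$, $t=\min\{\sqrt{d/m},\sqrt{L/2}/A\}$ and $\lambda=R/(t\sqrt m)$. Then
$$M\le\lambda\le CM(1+\sqrt{d/L}),\qquad e^{A^2t^2/2}\le N^{1/4}.$$
In each stage, apply Lemma 4 conditionally on the past, with $\xi'=\sum_{i\le s}\zeta_iv_i/\lambda$ and $\delta'=\delta/(2(d+1)5^d)$. Note that $W_m\varphi=w_s$. With probability at least $1-\delta$, every estimate has error at most
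$$C\tau(1+N^{1/4}d/\sqrt N)\le C_1\tau .$$
We work on this event.

Set $\sigma^2=C_2\gamma^{1-2/\kappa}$ and $\vartheta=C_1\tau+\sigma^2/\lambda^2$. Choose $C_2\ge9$ so that $2\gamma\lambda^2/\sigma^2\le d$. This is possible because $\lambda^2\le CM^2d$ and $\gamma M^2\le\gamma^{1-2/\kappa}$.

**The filter stops.** With $b$ from Lemma 5, split $D=\Gamma+\Gamma'$, where $d\Gamma=(1-\alpha)b\,dP$. The measure $\Gamma'$ is nonnegative and has mass at most $2\gamma$. If stage $s$ continues, then
$$\int(w_s-w_{s+1})\,dD=S_s(v_{s+1})\ge2\vartheta,\qquad\int(w_s-w_{s+1})\,d\Gamma\le\sigma^2/\lambda^2\le\vartheta .$$
So this stage removes at least $\vartheta$ of weight from $\Gamma'$, and at least as much from $\Gamma'$ as from $\Gamma$. At most $2\gamma/\vartheta\le d$ stages continue, and the algorithm returns at some stage $s$.

By telescoping, $\int(w_0-w_s)\,d\Gamma\le2\gamma$. Hence $\mathbb E_P(w_0-w_s)\le5\gamma$ and $\mathbb E_P(1-w_s)\le C\eta$. Thus (6) applies to $w_s$.

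**The final error.** At the last stage, $S_s(v)\le4\vartheta$ for all $v\in\mathcal V$. By Cauchy–Schwarz and $\psi^2\le C\chi$,
$$\alpha\,\big|\mathbb E_E[w_s\psi(\langle v,X\rangle/\lambda)]\big|\le C\sqrt{\alpha S_s(v)}\le C\sqrt{\gamma\vartheta}.$$
Combining this with (6) and $\alpha\|\mu\|\le\eta$ gives
$$|\lambda\widehat U_s(v)-\langle v,\mu\rangle|\le C\big(\eta^{1-1/k}+\lambda\tau+\lambda\sqrt{\gamma\tau}+\sigma\sqrt\gamma\big).$$
Finally, $\lambda\tau\le\lambda\sqrt{\gamma\tau}\le CM\eta=C\eta^{1-1/k}$ and $\sigma\sqrt\gamma=O(\gamma^{1-1/\kappa})$. This proves (i).

### B.3 The non-interactive protocol

Apply Lemma 4 to all $n$ users, with $\xi'=0$, $F=\psi$, $\delta'=\delta/5^d$ and
$$m=\lceil k\rceil+\lfloor\ell/4\rfloor,\qquad t=\min\big\{\sqrt{d/m},\ \sqrt{(\ell+L)/2}/A\big\}.$$
Then $M\le\lambda\le CM\eta/\gamma$. With probability at least $1-\delta$, the error for every $v\in\mathcal V$ is at most
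$$C\,10^{\ell/4}\tau\big(1+e^{\ell/4}N^{1/4}\sqrt{d/N}\big)\le Ce^\ell\tau\le C\gamma .$$
Since $W_m\psi$ is bounded, replacing $D$ by $P$ changes the target by $O(\alpha)$. Multiplying by $\lambda$ and using (6), we estimate each $\langle v,\mu\rangle$ within $C(\lambda\gamma+\eta^{1-1/k})\le C\eta^{1-1/k}$. This proves (ii).

### B.4 The single-channel protocol

Here the user's randomness must travel in the message and can itself be corrupted. We therefore need bounded weights, which Krivine's method provides.

Let $s=\min\{\sqrt d,\ell/A\}$, $\lambda=R/s$ and $H=Ae^{As}\le Ae^\ell$. Again $M\le\lambda\le CM\eta/\gamma$. The Taylor coefficients of $z\mapsto\psi(sz)$ have absolute sum at most $H$. Therefore
$$\sin\frac{\psi(sz)}{2H}=\sum_jc_jz^j,\qquad\sum_j|c_j|\le\sinh\tfrac12<1 .$$
For $\|y\|\le1$ and $v\in\mathcal V$, consider the vectors
$$\bigoplus_j\sqrt{|c_j|}\,y^{\otimes j}\qquad\text{and}\qquad\bigoplus_j\mathrm{sgn}(c_j)\sqrt{|c_j|}\,v^{\otimes j}.$$
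Pad them, in two different extra coordinates, to unit vectors $\Phi(y)$ and $\Psi(v)$. Let $G$ be an isonormal Gaussian process on this Hilbert space. The Gaussian sign identity gives
$$\mathbb E\big[\mathrm{sgn}\,G(\Phi(y))\ \mathrm{sgn}\,G(\Psi(v))\big]=\frac2\pi\arcsin\langle\Phi(y),\Psi(v)\rangle=\frac{\psi(s\langle v,y\rangle)}{\pi H}.$$

A user holding $x$ sets $y=x\,\mathbb 1\{\|x\|\le R\}/R$ and draws $G$. The user then draws a sign $Y$ with mean $c_\varepsilon\,\mathrm{sgn}\,G(\Phi(y))$ and sends
$$\big(Y\,\mathrm{sgn}\,G(\Psi(v))\big)_{v\in\mathcal V}\in\{\pm1\}^{\mathcal V}.$$
This channel is $\varepsilon$-LDP, because $G$ is independent of $x$ and $Y$ is $\varepsilon$-LDP given $G$.

By Hoeffding's inequality and $N\ge(2d)^4$, with probability at least $1-\delta$ at most $2\beta n$ messages are replaced, and every honest coordinate average is within $C\beta$ of its mean. Multiply the received averages by $\pi H/c_\varepsilon$. This estimates
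$$\mathbb E_D\big[\mathbb 1\{\|X\|\le R\}\,\psi(\langle v,X\rangle/\lambda)\big]$$
within $CH\tau\le C\gamma$. Since $P(\|X\|>R)\le2\eta$, we conclude as in Section B.3. This proves (iii). ∎

## C Proofs of Theorems 2 and 3

**Lower bounds.** An action followed by an $\varepsilon$-LDP channel on the reward is an $\varepsilon$-LDP channel on $X_i$. So an online learner is an interactive protocol. An offline learner is a non-interactive protocol whose seed includes the recorded actions.

Apply Proposition 1 with $\delta=1/8$, taking $n=T$ online. The sample-size assumption gives $N\ge(2d)^4$, $L\le\log n$ and $\ell\le\log n$.

Online, let $\mathcal A=\{\sum_i\langle a_i,\mu\rangle\le0\}$. The regret is at least $T\|\mu\|$ on $\mathcal A$ in instance $+$, and on $\mathcal A^c$ in instance $-$. It is always nonnegative, so one instance has expected regret at least $T\|\mu\|/8$. Offline, use $\mathcal A=\{\langle\widehat a,\mu\rangle\le0\}$ in the same way.

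**Upper bounds.** A query with frequency $\xi$ is implemented by playing $a=\xi/\|\xi\|$ and letting the channel multiply the reward by $\|\xi\|$. Given $\widehat\mu$, take $\widehat a=\widehat\mu/\|\widehat\mu\|$, or $\widehat a=0$ if $\widehat\mu=0$. Its sub-optimality is at most $2\|\widehat\mu-\mu\|$, and no action has sub-optimality above $2$.

Online, run the protocol of Proposition 2(i) for $\lceil\beta T\rceil$ rounds with $\delta=\beta/4$, and then play $\widehat a$. Here
$$N\ge\beta^4T/4\ge\sqrt T\ge(2d)^4,$$
so $L\ge\frac12\log T$. Exploration and the failure event together cost $O(\beta T)$. This is absorbed into the claimed bound because $\beta\le\omega(\gamma)$.

Offline, use the protocol of Proposition 2(ii) with $\delta=\beta/4$. The recorded uniform actions supply the directions of the frequencies, and the learner draws their lengths independently. Again $N\ge\sqrt n\ge(2d)^4$, so $\ell+L=\Theta(\log n)$. The failure event costs $O(\beta)$, which is absorbed in the same way. ∎
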